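# The Optimal Coefficient of Logarithmic Regret in Unichain MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Auer and Ortner bounded the regret of UCRL in unichain MDPs by $O(|A|T_M\kappa_M^2|S|^5\Delta^{-2}\log T)$ plus a gap-free logarithmic term. Here $T_M$ is a mixing time, $\kappa_M$ a condition number, and $\Delta$ the gap between the best and the second best policy. We determine the optimal coefficient of $\log T$ in these five parameters. Up to absolute constants it is
$$\frac{|A|}{\Delta}\,\min\big\{|S|T_M,\ T_M^{3/2},\ \kappa_M|S|^2,\ \kappa_MT_M\big\}.$$
In particular, it stops growing with the number of states once $|S|\ge\sqrt{T_M}$. An algorithm that knows only $S$ and $A$ attains this coefficient at every horizon, with a polynomial additive term independent of $T$. The matching lower bound holds even for algorithms that know all five parameters. The main tool is a new inequality for the return times of policies that differ from a fixed policy in one state.

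## 1 Introduction

### 1.1 Preliminaries

**Definition 1.** *A Markov decision process (MDP) $M$ has finite sets $S$ of states and $A$ of actions, and an initial distribution. Action $a$ in state $s$ yields a random reward in $[0,1]$ with mean $r(s,a)$ and a next state with distribution $p(s,a)$. Following [1], $M$ is called* unichain *if every policy $\pi:S\to A$ induces an irreducible Markov chain.*

Such MDPs are also called ergodic. Periodic chains are allowed. Let $\mu_\pi$ be the stationary distribution of $\pi$, let $\rho(\pi)$ be its average reward, and put $\rho^*:=\max_\pi\rho(\pi)$. The *regret* of an algorithm with rewards $r_0,r_1,\dots$ and the *gap* of $M$ are
$$R_T:=T\rho^*-\sum_{t<T}r_t,\qquad \Delta:=\min\{\rho^*-\rho(\pi):\rho(\pi)<\rho^*\}.$$
We assume that $M$ is unichain, that $|S|,|A|\ge2$, and that some policy is suboptimal. There may be several optimal policies. We fix one, $\pi^*$, with transition matrix $P$ and stationary distribution $\mu$.

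**Definition 2.** *Let $T^\pi_{x,y}$ be the mean of the first time $t\ge1$ at which $\pi$, started in $x$, is in $y$. The* mixing time *and* condition number *of [1] and the* diameter *of [2] are*
$$T_M:=\max_{\pi,x,y}T^\pi_{x,y},\qquad \kappa_M:=\max_{\pi,\,x\ne y}\frac{T^\pi_{x,y}}{2T^\pi_{y,y}},\qquad D:=\max_{x\ne y}\min_\pi T^\pi_{x,y}.$$

Since $T^\pi_{y,y}=1/\mu_\pi(y)$, we have $T_M\ge|S|$. Also $1\le D\le T_M$.

For $w:S\to\mathbb R$ let $\operatorname{sp}(w):=\max w-\min w$, and let $p(s,a)w$ and $\operatorname{Var}_{s,a}(w)$ be the mean and variance of $w$ under $p(s,a)$. The symbol $\lesssim$ hides an absolute constant.

We use some standard facts [3]. Every policy has a *bias* $h_\pi$, unique up to a constant, with $\rho(\pi)+h_\pi(s)=r(s,\pi(s))+p(s,\pi(s))h_\pi$. Optional stopping gives
$$|h_\pi(x)-h_\pi(y)|\le T^\pi_{x,y}.\tag{1}$$
Put $h:=h_{\pi^*}$ and $H:=\max\{1,\operatorname{sp}(h)\}$. By the optimality equation, the *loss*
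$$\varphi(s,a):=\rho^*+h(s)-r(s,a)-p(s,a)h$$
lies in $[0,2H]$. A pair $(s,a)$ is *optimal* if its loss is zero. Averaging and telescoping, respectively, give
$$\rho^*-\rho(\pi)=\sum_s\mu_\pi(s)\varphi(s,\pi(s)),\qquad \Big|\mathbb E(R_T)-\mathbb E\sum_{t<T}\varphi(s_t,a_t)\Big|\le H.\tag{2}$$

For a cost $c:S\times A\to(0,\infty)$, let $V_y(x)$ be the maximum over policies of the expected cost collected from $x$ before first being in $y$. Every policy reaches $y$, so by [4]
$$V_y(y)=0,\qquad V_y(x)=\max_a\{c(x,a)+p(x,a)V_y\}\quad(x\ne y),\tag{3}$$
and one policy attains the maximum for all $x$. For $c\equiv1$ this shows that, under any algorithm and after any history, the next visit to $y$ takes at most $T_M$ steps on average. By Markov's inequality, for $k\ge1$,
$$\mathbb P\{y\text{ is visited fewer than }k\text{ times in the next }m\text{ steps}\}\le 2kT_M/m.\tag{4}$$

### 1.2 Discussion

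The main theorem of Auer and Ortner [1] states that UCRL satisfies
$$\mathbb E(R_T)\lesssim\frac{|A|T_M\kappa_M^2|S|^5}{\Delta^2}\log T+T_M|S|^2|A|^2\log T.$$
We replace the whole coefficient of $\log T$ by $|A|\,\Phi(|S|,T_M,\kappa_M)/\Delta$, where
$$\Phi(n,\tau,\kappa):=\min\{n\tau,\ \tau^{3/2},\ \kappa n^2,\ \kappa\tau\}$$
(Theorem 2), and show that this is best possible (Theorem 3). The theorem of [1] also covers regret against an $\varepsilon$-optimal policy. We leave that part aside, since any sublinear bound on $\mathbb E(R_T)$ bounds it uniformly in $T$.

Jaksch, Ortner and Auer [2] obtained the coefficient $D^2|S|^2|A|/\Delta$ for UCRL2, in the larger class of communicating MDPs. For unichain MDPs, Ok, Proutiere and Tranos [6], following Tewari and Bartlett [5], gave an asymptotic coefficient of order $H^2|S||A|/\varphi_{\min}$, where $\varphi_{\min}\ge\Delta$ is the smallest positive loss. Our instance-dependent coefficient $C(M)$, defined in (8), is never of larger order than either of these.

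The optimal gap-free regret has leading term $\tilde O(\sqrt{H|S||A|T})$; see Boone and Zhang [7] and Zamir, Zurek and Chen [8]. Equating this with $\Delta T$ suggests the coefficient $H|S||A|/\Delta$. For unichain MDPs even this is too large: we prove
$$C(M)\lesssim \frac{H\,|A|\min\{|S|,\sqrt{T_M}\}}{\Delta}.$$
If $T_M$ is of order $|S|$, this saves a further factor $\sqrt{|S|}$.

The best asymptotic coefficient for a single MDP is known implicitly, as the value of an optimization problem over alternative models. This is due to Burnetas and Katehakis [9], with extensions in [6] and, for communicating MDPs, in [10, 11]. No consistent algorithm improves on that value. Our question is how large the coefficient can be for given $|S|,|A|,T_M,\kappa_M,\Delta$, which these papers do not determine.

The new ingredients are the return time inequality of Section 3.2 and the matching construction of Section 4. The algorithm serves to make the bound hold at every horizon, and it is assembled from known ideas. Optimism and the doubling rule come from [1, 2]. Testing single actions against an estimated bias comes from [9, 5], action elimination from [12], and squaring the epoch length from [13]. Our confidence sets and variance estimates are close to those of [14, 15, 7].

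## 2 The UCRL-S Algorithm

The algorithm works in epochs $j=1,2,\dots$ and forgets its samples at the start of each. Set
$$L_j:=2^{2^{j-1}},\qquad n_j:=L_j^{24},\qquad \beta_j:=2|S|+2\log(|S||A|n_j^3).$$
Epoch $j$ has $n_j$ steps. We drop the index when the epoch is clear.

Let $N(s,a)$ count the visits to $(s,a)$ in the current epoch, and put $N^+:=\max\{1,N\}$. Let $\hat r(s,a)$ and $\hat p(s,a)$ be the empirical mean reward and transition distribution. The *confidence set* $B(s,a)$ consists of all pairs of a reward $r'\in[0,1]$ and a distribution $p'$ with
$$|r'-\hat r(s,a)|\le\sqrt{\frac{\beta}{N^+(s,a)}},\qquad \big\|\sqrt{p'}-\sqrt{\hat p(s,a)}\big\|_2\le\sqrt{\frac{\beta}{N^+(s,a)}}.$$
For an unvisited pair the estimates are arbitrary. Since $\beta\ge4$, the set then contains all $(r',p')$.

An *optimistic solution* is a pair $(\tilde\rho,\tilde h)$ with
$$\tilde\rho+\tilde h(s)=\max_a\max_{(r',p')\in B(s,a)}\{r'+p'\tilde h\}\qquad\text{for all }s.\tag{5}$$

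Each epoch opens with a short *screening* phase, which compares the actions with a *reference* $(\bar\rho,\bar h)$ from the previous epoch. Action $a$ is *active* in $s$ if
$$\max_{(r',p')\in B(s,a)}\{r'+p'\bar h\}+\sqrt{\frac{\beta}{N^+(s,a)}}\ \ge\ \bar\rho+\bar h(s).\tag{6}$$
In late epochs, screening gathers enough samples of the suboptimal actions that optimism no longer selects them.

> **Initialization:** Set $(\bar\rho,\bar h):=(0,0)$.
>
> **For** epochs $j=1,2,\dots$ **do**
>
> 1. Reset all counts and estimates. Update them after every step.
> 2. **Screening.** For $L_j$ steps, choose a least visited active action in the current state, or any action if none is active.
> 3. **Optimistic rounds.** Until the epoch has lasted $n_j$ steps:
>    - (a) Solve (5), and let $\tilde\pi$ choose a maximizing action in each state.
>    - (b) Follow $\tilde\pi$ until the epoch ends or the visits to some $(s,a)$ in this round reach the value $N^+(s,a)$ had at the start of the round.
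> 4. Let $(\bar\rho,\bar h)$ be the solution with the smallest $\tilde\rho$ among the rounds of this epoch.

Figure 1: The UCRL-S algorithm (UCRL with screening).

**Remark 1.** *Equation (5) has a solution. Let $w_\gamma\in[0,1/(1-\gamma)]^S$ solve its $\gamma$-discounted version. For some $\alpha>0$, every confidence set contains a distribution with all entries at least $\alpha$. At a minimizer of $w_\gamma$ this gives $\gamma\alpha\operatorname{sp}(w_\gamma)\le(1-\gamma)\min w_\gamma\le1$. Hence $((1-\gamma)\min w_\gamma,\ w_\gamma-\min w_\gamma)$ has a limit point as $\gamma\to1$, and this point solves (5). Evaluating (5) at a maximizer of $\tilde h$ shows that every solution has $\tilde\rho\le1$.*

## 3 Analysis for Unichain MDPs

### 3.1 Confidence Sets and Optimistic Solutions

Let $G_j$ be the event that $(r(s,a),p(s,a))\in B(s,a)$ for all pairs throughout epoch $j$.

**Lemma 1.** *We have $\mathbb P(G_j^c)\le n_j^{-2}$. If $B(s,a)$ contains both the true parameters and $(r',p')$, then for every $w$,*
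$$|r'-r(s,a)+(p'-p(s,a))w|\le5\sqrt{\frac{(1+\operatorname{Var}_{s,a}(w))\beta}{N^+(s,a)}}+\frac{4\operatorname{sp}(w)\beta}{N^+(s,a)}.\tag{7}$$

*Proof.* Agrawal [16, Theorem I.3] shows that the empirical distribution $\hat p$ of $N$ independent samples from $p$ satisfies $\mathbb E\,e^{t\,\mathrm{KL}(\hat p\|p)}\le(1-t/N)^{-(|S|-1)}$ for $0\le t<N$. Take $t=N/2$, and use $\|\sqrt{\hat p}-\sqrt p\|_2^2\le\mathrm{KL}(\hat p\|p)$. Together with Hoeffding's inequality for the reward, this bounds the failure probability for one pair and one sample size by
$$2^{|S|-1}e^{-\beta/2}+2e^{-2\beta}\le e^{|S|-\beta/2}=\frac1{|S||A|n_j^3}.$$
A union bound proves the first claim.

For (7), put $x:=2\sqrt{\beta/N^+(s,a)}$ and $p:=p(s,a)$. Then $|r'-r(s,a)|\le x$ and $\|\sqrt{p'}-\sqrt p\|_2\le x$. Apply the identity $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ to $w-pw$. By Cauchy–Schwarz,
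$$|(p'-p)w|\le2x\sqrt{\operatorname{Var}_{s,a}(w)}+x^2\operatorname{sp}(w).$$
It remains to use $1+2\sqrt v\le\sqrt{5(1+v)}$. $\square$

A round is *sound* if all confidence sets contain the true parameters at its start. The next lemma applies to the optimistic solution of every sound round, and also to $(\rho^*,h)$.

**Lemma 2.** *Let $\rho'\le1$ and $\rho'+u(s)\ge r(s,a)+p(s,a)u$ for all $(s,a)$. Then*

*(i) $\rho'\ge\rho^*$ and $\operatorname{sp}(u)\le D$;*

*(ii) $\operatorname{sp}(u-h)\le(\rho'-\rho^*)T_M$;*

*(iii) $\operatorname{Var}_{s,a}(u)\le2\operatorname{sp}(u)+p(s,a)g^2-g(s)^2$, where $g:=\max u-u$.*

*Proof.* The function $w:=u-h$ satisfies $w\ge Pw-(\rho'-\rho^*)$. Averaging over $\mu$ gives $\rho'\ge\rho^*$. Stopping at $y$ gives $w(x)\ge w(y)-(\rho'-\rho^*)T^{\pi^*}_{x,y}$, which is (ii).

For every action, $u(s)\ge p(s,a)u-1$. Stopping a fastest policy from $x$ to $y$ gives $u(x)\ge u(y)-D$. The same inequality reads $g(s)-p(s,a)g\le1$, so $g(s)^2-(p(s,a)g)^2\le2\operatorname{sp}(u)$. This is (iii). $\square$

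In particular, $H\le D\le T_M$.

### 3.2 Single Deviations and Mixing Times

We will see that the coefficient of $\log T$ in the regret of UCRL-S is at most a constant times
$$C(M):=\sum_{(s,a):\,\varphi(s,a)>0}\frac{f(s,a)}{\varphi(s,a)},\qquad f(s,a):=1+\operatorname{Var}_{s,a}(h)+H\varphi(s,a)\le4H^2.\tag{8}$$
This section bounds $C(M)$ and does not refer to the algorithm.

Let $\pi_{s,a}$ choose $a$ in $s$ and agree with $\pi^*$ elsewhere. Let $\theta(s,a):=T^{\pi_{s,a}}_{s,s}$ be its mean return time to $s$. By (2), $\rho^*-\rho(\pi_{s,a})=\varphi(s,a)/\theta(s,a)$. So every suboptimal pair has $\varphi(s,a)\ge\Delta\theta(s,a)\ge\Delta$, and
$$C(M)\le\frac1\Delta\sum_a\sum_s\frac{f(s,a)}{\theta(s,a)}.\tag{9}$$
The numbers $1/\theta(s,a)$ are stationary probabilities of different policies, so their sum over $s$ can be much larger than one. The following theorem limits how many terms in (9) can be large.

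**Theorem 1.** *Let $c:S\times A\to(0,\infty)$ be a cost whose functions $V_y$ in (3) are all at most $F$. Fix $a\in A$, and let $\lambda_1\ge\dots\ge\lambda_{|S|}$ be the numbers $c(s,a)/\theta(s,a)$, $s\in S$. Then*
$$\lambda_k\le\frac{4F}{k(k-1)}\qquad(2\le k\le|S|).$$

*Proof.* We construct an auxiliary Markov chain that reaches each state $s$ at expected cost at most $F\theta(s,a)/c(s,a)$. We then use the fact that a chain can only reach $k$ states one after another.

*The auxiliary chain.* Put $g_y:=V_y-PV_y$. By (3), $g_y(x)\ge0$ for $x\ne y$. Moreover $g_y(y)\ge-F$ and $\sum_x\mu(x)g_y(x)=0$. Therefore
$$Q(y,x):=\mathbf 1\{x=y\}+\frac{\mu(x)g_y(x)}{F\mu(y)}$$
is a stochastic matrix. Let $(Y_i)_{i\ge0}$ be a Markov chain with this matrix and $Y_0\sim\mu$. Put $\sigma_s:=\inf\{i\ge0:Y_i=s\}$.

*The cost of reaching $s$.* Let $\nu_s(x)$ be the expected number of visits to $x$ strictly between two successive visits to $s$ under $\pi_{s,a}$. Then $\sum_x\nu_s(x)=\theta(s,a)-1$. Such an excursion follows $P$ after its first step, so telescoping gives, for every $w$,
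$$\sum_x\nu_s(x)(w-Pw)(x)=p(s,a)w-w(s).$$
Define $W_s(x):=\nu_s(x)/\mu(x)\ge0$. For $y\ne s$, this identity with $w=V_y$, followed by (3), yields
$$(QW_s)(y)-W_s(y)=\frac{\sum_x\nu_s(x)g_y(x)}{F\mu(y)}=\frac{p(s,a)V_y-V_y(s)}{F\mu(y)}\le-\frac{c(s,a)}{F\mu(y)}.$$
Sum this drift inequality up to time $\min\{\sigma_s,m\}$ and let $m\to\infty$. Since $W_s\ge0$ and $\mathbb E\,W_s(Y_0)=\theta(s,a)-1$, we obtain
$$\mathbb E\sum_{i<\sigma_s}\frac1{\mu(Y_i)}\le\frac{F\theta(s,a)}{c(s,a)}.\tag{10}$$
In particular, every $\sigma_s$ is finite almost surely.

*Counting.* Take the $k$ states belonging to $\lambda_1,\dots,\lambda_k$, and order them along each trajectory by $\sigma_s$. The $(m+1)$-st of them is preceded by at least $m$ distinct states. These have total $\mu$-mass at most one, so by Cauchy–Schwarz their values $1/\mu$ sum to at least $m^2$. Adding (10) over the $k$ states gives
$$\frac{Fk}{\lambda_k}\ge\sum_{m=0}^{k-1}m^2=\frac{(k-1)k(2k-1)}6\ge\frac{k^2(k-1)}4.\qquad\square$$

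**Proposition 1.** *Every unichain MDP satisfies*
$$C(M)\le\frac{|A|}\Delta\min\big\{4H|S|,\ 24H\sqrt{T_M},\ 16\kappa_MT_M,\ 16\kappa_MH^2\big\}\le\frac{24|A|}\Delta\,\Phi(|S|,T_M,\kappa_M).$$

*Proof.* Let $g:=\max h-h$ and $\Psi:=g^2+Hg$, so that $0\le\Psi\le2H^2$. Lemma 2(iii) and $\varphi(s,a)\le1+p(s,a)g-g(s)$ give
$$f(s,a)\le4H+p(s,a)\Psi-\Psi(s).$$
By averaging,
$$\sum_s\mu_\pi(s)f(s,\pi(s))\le4H\qquad\text{for every }\pi.\tag{11}$$
By optional stopping, the cost $c=f$ has $V_y\le4HT_M+2H^2\le6HT_M=:F$.

Fix $a$ and put $\Lambda:=\sum_sf(s,a)/\theta(s,a)$. By (9) it suffices to bound $\Lambda$. Applying (11) to $\pi_{s,a}$ shows that each term is at most $4H$, so $\Lambda\le4H|S|$. With $m:=\lceil\sqrt{6T_M}\rceil$, Theorem 1 gives
$$\Lambda\le4Hm+\sum_{k>m}\frac{4F}{k(k-1)}\le4Hm+\frac{24HT_M}m\le24H\sqrt{T_M}.$$

Next let $t_s:=\max_{x\ne s}T^{\pi^*}_{x,s}\ge1$. Passage times into $s$ do not depend on the action in $s$, so $t_s\le2\kappa_M\theta(s,a)$. By (1), $H\le2t_s$. Also $1/\mu(s)\le1+t_s\le2t_s$. Hence
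$$\frac1{\theta(s,a)}\le4\kappa_M\min\Big\{\frac1H,\ \mu(s)\Big\}.$$
Since $\mu_\pi\ge1/T_M$, inequality (11) for the constant policy $a$ gives $\sum_sf(s,a)\le4HT_M$. Thus $\Lambda\le16\kappa_MT_M$. Using $f\le4H^2$ instead gives $\Lambda\le16\kappa_MH^2$.

The last inequality of the proposition follows from $H\le T_M$ once we show $H\le2\kappa_M|S|$. Let $m_z(x):=T^{\pi^*}_{x,z}$ for $x\ne z$, and $m_z(z):=0$. Then $(m_z-Pm_z)(x)=1-\mathbf 1\{x=z\}/\mu(z)$. It follows that $-\sum_z\mu(z)r(z,\pi^*(z))m_z$ is a bias of $\pi^*$ (cf. [17]). As $0\le\mu(z)m_z\le2\kappa_M$, we get $\operatorname{sp}(h)\le2\kappa_M|S|$. A state with $\mu(z)\ge1/|S|$ shows that also $1\le2\kappa_M|S|$. $\square$

### 3.3 Bounding the Regret

By (2) it suffices to bound the expected sum of the losses $\varphi(s_t,a_t)$. We first bound the loss of the optimistic rounds in an arbitrary epoch, and then the loss of screening. Finally we show that the optimistic rounds of late epochs rarely lose anything.

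#### 3.3.1 Regret due to Optimistic Rounds

Consider a round of length $\tau$. Let $Z:=\sum_t\beta/N^+(s_t,a_t)$, where the counts are those at the start of the round and sums run over its steps.

**Lemma 3.** *Given the history at the start of a sound round, for every $\varepsilon\in(0,1]$,*
$$\mathbb E\Big[\sum_t\varphi(s_t,a_t)+(\tilde\rho-\rho^*)\tau\Big]\le\frac\varepsilon2\,\mathbb E\tau+\frac{42D}\varepsilon\,\mathbb EZ+3D.\tag{12}$$
*Moreover,*
$$\mathbb E\sum_t\varphi(s_t,a_t)\le\frac{84D}\Delta\,\mathbb EZ+8T_M.\tag{13}$$

*Proof.* For $a=\tilde\pi(s)$ put $e(s):=\tilde\rho+\tilde h(s)-r(s,a)-p(s,a)\tilde h$. Then
$$\varphi(s,a)+\tilde\rho-\rho^*=e(s)+(h-\tilde h)(s)-p(s,a)(h-\tilde h).$$
The length $\tau$ is a bounded stopping time. So the last two terms contribute at most $\operatorname{sp}(h-\tilde h)\le2D$ to the expected sum. By (5), (7), Lemma 2(i) and the AM–GM inequality,
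$$e(s)\le\frac{\varepsilon}{6D}\big(1+\operatorname{Var}_{s,a}(\tilde h)\big)+\frac{42D\beta}{\varepsilon N^+(s,a)}.$$
Lemma 2(iii) gives $\mathbb E\sum_t(1+\operatorname{Var}_{s_t,a_t}(\tilde h))\le3D\,\mathbb E\tau+D^2$. This proves (12).

If $\tilde\pi$ is optimal, the round has no loss, by (2). Otherwise, for $a=\tilde\pi(s)$,
$$\varphi(s,a)\ge\Delta+(h-h_{\tilde\pi})(s)-p(s,a)(h-h_{\tilde\pi}).$$
By (1), $\Delta\,\mathbb E\tau\le\mathbb E\sum_t\varphi(s_t,a_t)+2T_M$. Inserting this into (12) with $\varepsilon=\Delta$ proves (13). $\square$

Each round of an epoch, except possibly the last, doubles some count or raises it from zero to one. Furthermore, the $i$-th visit to a pair, if it falls in a round, has $N^+\ge i/2$ at the start of that round. Thus on every trajectory of epoch $j$,
$$\#\text{rounds}\lesssim|S||A|\log L_j,\qquad\sum_{\text{rounds}}Z\lesssim\beta_j|S||A|\log L_j.\tag{14}$$
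Summing (13) gives the following bound.

**Corollary 1.** *Given any history up to the end of screening in epoch $j$, the expected loss in the sound rounds of that epoch is*
$$\lesssim U_j:=\Big(\frac{D\beta_j}\Delta+T_M\Big)|S||A|\log L_j.$$

#### 3.3.2 Loss by Screening

For a state $s$, a reward $r'$ and a distribution $p'$, write
$$d_s(r',p'):=r'+p'h-h(s)-\rho^*.$$
For the true parameters of $(s,a)$ this equals $-\varphi(s,a)$. The reference used in epoch $j$ is *accurate* if
$$|\bar\rho-\rho^*|+\operatorname{sp}(\bar h-h)\le1/L_j.$$
In that case $r'+p'\bar h-\bar h(s)-\bar\rho$ is always within $1/L_j$ of $d_s(r',p')$.

**Lemma 4.** *If $L_j\ge|A|T_M$, the reference of epoch $j$ is inaccurate with probability $\lesssim L_j^{-2}$.*

*Proof.* Put $L:=L_j$. As $L\ge4$, we have $j\ge2$. The rounds of epoch $j-1$ together have at least $L^{12}/2$ steps. On $G_{j-1}$ they are all sound and satisfy $\tilde\rho\ge\bar\rho\ge\rho^*$. Sum (12) with $\varepsilon=L^{-4}$ over the sound rounds, divide by the total number of steps in rounds, and use (14):
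$$\mathbb E\big[(\bar\rho-\rho^*)\mathbf 1_{G_{j-1}}\big]\lesssim L^{-4}+L^{-8}D|S||A|\beta_{j-1}\log L\lesssim L^{-4}.$$
Here we used $D|S||A|\le L^2$ and $\beta_{j-1}\lesssim L$. By Markov's inequality and Lemma 1, with probability $1-O(L^{-2})$ the event $G_{j-1}$ holds and $\bar\rho-\rho^*\le L^{-2}$. Lemma 2(ii) then bounds the error of the reference by $(1+T_M)L^{-2}\le1/L$. $\square$

**Lemma 5.** *Suppose $G_j$ holds and the reference is accurate. Then during screening all optimal pairs stay active, and each suboptimal pair is chosen at most $200\beta f(s,a)/\varphi(s,a)^2$ times. In particular, screening loses at most $200\beta\,C(M)$.*

*Proof.* During screening $N^+\le L$, so
$$\sqrt{\beta/N^+}\ge2/L.\tag{15}$$
Inserting the true parameters in (6) shows that optimal pairs are active. If a suboptimal pair is active, then (6), (7) and (15) give
$$\varphi(s,a)\le7\sqrt{\frac{(1+\operatorname{Var}_{s,a}(h))\beta}{N^+(s,a)}}+\frac{4H\beta}{N^+(s,a)}.$$
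One of the two terms is at least $\varphi/2$, and in either case $N^+\le196\beta f/\varphi^2$. Only active pairs are chosen, so the count never exceeds $196\beta f/\varphi^2+1$. The claim follows because $\beta f/\varphi^2\ge\beta H/\varphi\ge2$. $\square$

#### 3.3.3 Regret in Late Epochs

Let $X:=c_0|A|T_M/\Delta$, where $c_0$ is a sufficiently large absolute constant. Epoch $j$ is *late* if $L_j\ge X^{32}$. Let $E_j$ be the event that the reference is accurate and that screening visits every state at least $\sqrt{L_j}$ times. This event is determined at the end of screening. By Lemma 4 and (4), late epochs satisfy
$$\mathbb P(E_j^c)\lesssim L_j^{-2}+|S|T_ML_j^{-1/2}\lesssim L_j^{-1/4}.\tag{16}$$

**Lemma 6.** *In a late epoch $j$, on $G_j\cap E_j$, the optimistic rounds choose only optimal pairs.*

*Proof.* Put $N_0:=\sqrt L/|A|-1$. Since $\beta\lesssim XL^{1/4}$, we have $N_0/\beta\gtrsim L^{1/4}/X^2\ge X^6$. For large enough $c_0$ this gives
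$$N_0\ge10^6\beta T_M^6/\Delta^2.\tag{17}$$

Fix a state, and consider the last screening step at which its most frequent action was chosen. That action had at least $N_0$ earlier visits, and therefore so had every action then active. Hence all optimal pairs end screening with $N\ge N_0$.

By Lemma 5, suboptimal pairs have $N^+\le800\beta H^2/\Delta^2<N_0$, so they were inactive at that step. An inactive pair is not chosen and its data do not change. Thus it is still inactive when screening ends.

Put $\gamma:=\Delta/(60H)$. For a suboptimal pair and any $(r',p')\in B(s,a)$, the failure of (6), together with (15), gives
$$d_s(r',p')<-\tfrac12\sqrt{\beta/N^+(s,a)}\le-\gamma.\tag{18}$$
For an optimal pair and any $(r',p')\in B(s,a)$, inequalities (7) and (17) give
$$d_s(r',p')\le10H\sqrt{\beta/N_0}\le\gamma/T_M.\tag{19}$$
Inequality (19) holds for the rest of the epoch. Inequality (18) holds as long as no suboptimal pair is chosen.

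Consider a round at whose start both hold, and put $w:=\tilde h-h$. If $(r',p')\in B(s,\tilde\pi(s))$ attains the maximum in (5), then
$$d_s(r',p')=\tilde\rho-\rho^*+w(s)-p'w.$$
At a maximizer of $w$ this yields $\tilde\rho-\rho^*\le\gamma/T_M$. By Lemma 2, $\operatorname{sp}(w)\le\gamma$ and $\tilde\rho\ge\rho^*$. The same identity now gives $d_s(r',p')\ge-\gamma$ in every state. By (18), $(s,\tilde\pi(s))$ is optimal. Induction over the rounds completes the proof. $\square$

#### 3.3.4 Putting Everything Together

**Theorem 2.** *Let $\ell:=\log(|A|T_M/\Delta)$. On every unichain MDP and for every $T\ge2$, UCRL-S satisfies*
$$\mathbb E(R_T)\le\mathit{const}\cdot\frac{|A|}\Delta\min\big\{|S|T_M,\,T_M^{3/2},\,\kappa_M|S|^2,\,\kappa_MT_M\big\}\log T+\mathit{const}\cdot\Big(\frac{D(|S|+\ell)}\Delta+T_M\Big)|S||A|\,\ell$$
*with absolute constants. The coefficient of $\log T$ may be replaced by $\mathit{const}\cdot C(M)$, and hence by a constant times any bound in Proposition 1.*

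*Proof.* Let $\Gamma:=(D(|S|+\ell)/\Delta+T_M)|S||A|\ell$. Losses are nonnegative, so we may count in full every epoch that begins before step $T$. Since $\log L_j$ doubles from one epoch to the next, these epochs satisfy $\sum_j\log L_j\lesssim\log T$.

*Failing confidence sets.* By Lemma 1, the events $G_j^c$ contribute at most $\sum_j2Hn_j\cdot n_j^{-2}\lesssim H$.

*Screening.* Given any history at the start of epoch $j$, screening has expected loss at most $L_j+H$, because $\varphi(s,a)\le1+h(s)-p(s,a)h$. So the epochs with $L_j<|A|T_M$ contribute $\lesssim|A|T_M+H\ell\lesssim\Gamma$.

By Lemmas 4 and 5, any other epoch contributes $\lesssim\beta_jC(M)+1/L_j$ on $G_j$. In these epochs $\beta_j\lesssim|S|+\log L_j$, and only $O(\ell)$ of them have $\log L_j<|S|$. Their total contribution is therefore
$$\lesssim C(M)(\log T+|S|\ell)+1\lesssim C(M)\log T+\Gamma,$$
where we used $C(M)\le4D|S||A|/\Delta$.

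*Optimistic rounds.* On $G_j$ all rounds are sound. The epochs that are not late have $\sum_j\log L_j\lesssim\ell$ and $\beta_j\lesssim|S|+\ell$. By Corollary 1 they contribute $\lesssim\Gamma$.

By Lemma 6, the rounds of a late epoch can lose on $G_j$ only if $E_j$ fails. By Corollary 1 and (16), the late epochs contribute
$$\lesssim\sum_{j\text{ late}}L_j^{-1/4}U_j\lesssim\Big(\frac{D|S|}\Delta+T_M\Big)|S||A|\lesssim\Gamma.$$

With (2) we obtain $\mathbb E(R_T)\lesssim C(M)\log T+\Gamma$, and Proposition 1 finishes the proof. $\square$

## 4 A Matching Lower Bound

Let $\mathcal M(n,A,\tau,\kappa,\delta)$ be the class of unichain MDPs with action set $A$ and
$$|S|\le n,\qquad T_M\le\tau,\qquad\kappa_M\le\kappa,\qquad\Delta\ge\delta.$$

**Theorem 3.** *Let $n\ge3$, $|A|\ge2$, $\tau\ge32$, $\kappa\ge10$ and $0<\delta\le1/12$. For every algorithm, which may depend on these parameters, some $M\in\mathcal M(n,A,\tau,\kappa,\delta)$ has*
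$$\limsup_{T\to\infty}\frac{\mathbb E(R_T)}{\log T}\ \gtrsim\ \frac{|A|\,\Phi(n,\tau,\kappa)}\delta.$$

Since $\Phi$ is nondecreasing, Theorem 2 gives the reverse inequality for UCRL-S on the whole class.

*Proof.* As in the lower bound of [2], we slightly tilt the transitions into long-lived good and bad regions. Here we also tune how often these regions are entered. Set
$$b:=\big\lfloor\min\{n/3,\sqrt{\tau/32}\}\big\rfloor,\qquad K:=\min\{\tau/16,\ \kappa b/5\},\qquad\eta:=6\delta.$$
Then $b\ge1$, $K\ge2b$ and $\eta\le1/2$.

*The MDPs.* There are three blocks $S_+,S_0,S_-$ of $b$ states each, with deterministic rewards $1,\frac12,0$. The initial state is uniform. Every transition selects a block and then a uniform state in it. In $S_\pm$, every action moves to $S_0$ with probability $1/K$ and otherwise stays in the block.

In each state of $S_0$, one action is *safe*: it moves to each of $S_+$ and $S_-$ with probability $1/(2K)$. The other actions are *risky*: they move to $S_+$ with probability $b(1-\eta)/(2K)$ and to $S_-$ with probability $b(1+\eta)/(2K)$. The remaining probability stays in $S_0$. This defines $M_0$. For a risky pair $(s,a)$, the MDP $M_{s,a}$ is obtained by exchanging the two probabilities of that pair. All these MDPs are unichain.

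*Gaps.* Fix one of the MDPs and a policy $\pi$ that is risky in $k$ states. Let $\alpha_\pm$ be the probability of moving to $S_\pm$ from a uniform state of $S_0$. Then
$$z:=K(\alpha_++\alpha_-)=1+k-k/b\in[1,b],\qquad K\alpha_\pm\in[z/4,\,3z/4].$$
The stationary distribution is uniform on each block, and the masses of $S_0,S_+,S_-$ are proportional to $1,K\alpha_+,K\alpha_-$. Consequently
$$\frac1{8b^2}\le\mu_\pi(y)\le\frac1b\quad\text{for all }y,\qquad\rho(\pi)=\frac12+\frac{K(\alpha_+-\alpha_-)}{2(1+z)}.$$

In $M_0$ we have $K(\alpha_+-\alpha_-)=-k\eta$. So $\rho^*=\frac12$, and a policy with $k\ge1$ falls short by at least $k\eta/(2(k+2))\ge\delta$.

In $M_{s,a}$, the policies whose only risky pair is $(s,a)$ share an average reward of at least $\frac12+\delta$. All other policies have at most $\frac12$. Thus $\Delta\ge\delta$, and $a$ is the only optimal action in $s$.

*Passage times.* From any state, the first transition into $S_0$ takes at most $K$ steps on average. The mean time $t_+$ from a uniform state of $S_0$ to $S_+$ satisfies
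$$t_+=1+\alpha_-(K+t_+)+(1-\alpha_+-\alpha_-)t_+.$$
Hence $t_+=(1+K\alpha_-)/\alpha_+\le7K$, and likewise for $S_-$. So from any state, a uniform state of any given block is reached within $8K$ steps on average.

Every transition stays in its block with probability at least $\frac12$. Since the mean return time to $y$ is $1/\mu_\pi(y)$, hitting $y$ from a uniform state of its block takes at most $2/\mu_\pi(y)$ steps on average. Therefore $T^\pi_{x,y}\le8K+2/\mu_\pi(y)$, which gives
$$T_M\le8K+16b^2\le\tau,\qquad\kappa_M\le4K/b+1\le5K/b\le\kappa.$$
Thus all the MDPs belong to the class.

*Regret.* We use the standard change of measure argument [9, 18]. We may assume that the algorithm has expected regret $O(\log T)$ on all these MDPs, since otherwise there is nothing to prove. By (2), each suboptimal pair is then chosen $O(\log T)$ times in expectation.

Fix a risky pair $(s,a)$. Let $N_T$ be its number of visits in $T$ steps, and let $E:=\{N_T\le\sqrt T\}$. By Markov's inequality, $\mathbb P_0(E)\to1$. On $E$, either $s$ is visited fewer than $2\sqrt T$ times, or other actions are chosen in $s$ at least $\sqrt T$ times. By (4) and Markov's inequality, $\mathbb P_{s,a}(E)=O(T^{-1/2}\log T)$.

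The MDPs $M_0$ and $M_{s,a}$ differ only at $(s,a)$, where the relative entropy of the transition is
$$\frac bK\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{4b\eta^2}K.$$
The chain rule and the data processing inequality give
$$\frac{4b\eta^2}K\,\mathbb E_0(N_T)\ge\mathbb P_0(E)\log\frac1{\mathbb P_{s,a}(E)}-\log2\ge\Big(\frac12-o(1)\Big)\log T.$$

In $M_0$ the bias is $0$ on $S_0$ and $\pm K/2$ on $S_\pm$. So each of the $b(|A|-1)$ risky pairs has loss $b\eta/2$. By (2),
$$\liminf_{T\to\infty}\frac{\mathbb E_0(R_T)}{\log T}\ge b(|A|-1)\cdot\frac{b\eta}2\cdot\frac K{8b\eta^2}=\frac{(|A|-1)\,bK}{96\,\delta}.$$
Finally, put $m:=\min\{n,\sqrt\tau\}$. Then $b\ge m/12$ and $K\ge\min\{\tau,\kappa m\}/60$, while $m\min\{\tau,\kappa m\}=\Phi(n,\tau,\kappa)$. $\square$

## 5 Conclusion and Outlook

Theorems 2 and 3 determine, up to absolute constants, the worst-case coefficient of logarithmic regret in the parameters of [1]. The number of states enters only through $\min\{|S|,\sqrt{T_M}\}$. Theorem 1 explains why: if many states have actions that are expensive to rule out, then some policy is slow to reach some state.

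We have not optimized the constants or analyzed the cost of solving (5), and we do not claim that the additive term in Theorem 2 is optimal. Its smallest possible size remains to be found. It is also open whether the first bound of Proposition 1 is sharp when the bias span $H$ is prescribed as a sixth parameter.
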